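# Sliding-Window Least Squares in Subpolynomial Memory for Sequential Data Classification on Resource-constrained Devices

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple instance classifiers for sensor streams score every sliding window, often on a device that can hold neither the window nor the model. We show that when the class signature is modeled linearly, neither has to be held. Let $A$ be any $\omega\times k$ matrix of templates with bounded entries. After a randomized offline compilation of $A$, our algorithm SW-LS reads a bounded stream of polynomial length that is fixed in advance. With high probability it outputs, for every window $Z$ of length $\omega$ and with no delay, a $(1\pm\varepsilon)$ spectral approximation of the Gram matrix of $[Z,A]$ with an inverse-polynomial ridge. If $k$ and $1/\varepsilon$ are $\omega^{o(1)}$, then so are the worst-case time per sample and the total memory, including everything retained about $A$. This gives relative-error least squares on all windows at once. Even for one fixed template, the best published space bounds we know are $\omega^{2/5+o(1)}$ for Hamming distance and $\widetilde O(\sqrt\omega)$ for Euclidean distance. Our main tool is a sampling theorem for all shifts of a subspace, proved with sumsets and tensor powers.

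## 1 Introduction

**Classification over sliding windows**: Dennis, Pabbaraju, Simhadri and Jain [8] treat keyword and gesture detection as multiple instance learning. Each window of $\omega$ samples is an instance, and an event is reported when some instances contain its signature. They ask for a predictor with little memory, little computation and little lag, and they note that the device may be unable to buffer the data point. Their method shortens the windows and stops early on most of them. We ask how the cost of scoring *all* windows must grow with $\omega$.

**Subspace models**: A signature rarely repeats exactly. Its gain, offset and shape vary, so a standard model is a linear combination of $k$ templates, the columns of a matrix $A$ [16]. Scoring a window $Z$ then means regressing it on $A$. The same computation yields $A^TZ$ and $\|Z\|$, which determine the output of many other classifiers.

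**Drawbacks of existing solutions**: Exact scores need $\Omega(\omega)$ bits, even for one template [5]. A random linear sketch solves one regression in small space [4, 15]. But it assigns random coefficients to positions in the window, so each of the $\omega$ overlapping windows needs its own sketch. If the coefficients are assigned to positions in the stream instead, then each shift of $A$ needs its own sketch. Streaming pattern matching [3, 6, 17, 18] achieves sublinear space for one fixed template, but the published bounds remain polynomial in $\omega$.

**Our method**: SW-LS follows a few well-fitting instances, called anchors. For any other instance, the residual differs from that of a nearby anchor by a vector of the form $A\beta'-\mathrm{shift}(A\beta)$. We prove that a few Fourier coefficients suffice to measure all such vectors (Theorem 3.1). For a fixed template, approximate periods can be added and subtracted. With free coefficients this structure is lost, and we replace it by an argument on tensor powers. Finally, we show that the partial scores of unfinished instances are predictable, so the device only stores the places where its prediction fails.

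**Results**: For bounded inputs and a stream fixed in advance, SW-LS approximates the regularized Gram matrix of every window using

$$2^{O\left((\log\omega)^{2/3}\,(\log (k\log(\omega)/\varepsilon))^{1/3}\right)}$$

bits of memory and time per sample (Theorem 3.2). It needs no assumption on the distribution of the stream or the structure of $A$. As a consequence, it supplies any classifier that depends only on $A^TZ$ and $\|Z\|$ with the exact features of a nearby window. The perturbation is at most $\varepsilon$ times the part of $Z$ that the model does not explain, plus an inverse-polynomial term, however strong the signature is (Corollary 4.1). The bounds are asymptotic, and we make no claim about speed at practical window lengths.

### 1.1 Related Work

**Streaming pattern matching**: Porat and Porat [13] obtained polylogarithmic space for exact matching by testing growing prefixes and exploiting periodicity. Clifford and Starikovskaya [6] approximated all Hamming distances in space $\widetilde O(\varepsilon^{-5}\sqrt\omega)$. Chan et al. [3] improved this to $\widetilde O(\varepsilon^{-1.5}\sqrt\omega)$, and Starikovskaya, Svagerka and Uznański [17] obtained $\widetilde O(\varepsilon^{-3}\sqrt\omega)$ for Euclidean distance. Uznański [18] recently reached $\varepsilon^{-8/5}\omega^{2/5+o(1)}$ for Hamming distance, using Fourier sums of text blocks.

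We use the model of [18]. We borrow the growing prefixes from [13], and from [6] the idea that one good alignment describes the text to its neighbors. Euclidean distance and binary Hamming distance are the case $k=1$ of our problem with the coefficient fixed. We improve the above space bounds for these distances when $1/\varepsilon=\omega^{o(1)}$. We know of no earlier sublinear bound with free coefficients.

**Streaming linear algebra**: Braverman et al. [2] maintain spectral approximations over a sliding window of rows. In their setting a row never changes after it arrives. In ours, a sample meets a different row of $A$ in every window.

**Sensitivity sampling**: We use sensitivity sampling [12] and the determinant argument of online row sampling [7]. Lemma A.2 is a bound on an eluder dimension [14], and the passage from such a bound to total sensitivity follows [19]. The new ingredient is the bound itself.

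## 2 Problem Formulation and Notation

Fix a constant $c\ge2$. All implicit constants depend only on $c$, and $X\lesssim Y$ means $X=O(Y)$. The stream is $x_0,\dots,x_{T-1}\in[-1,1]$, with $T\le\omega^c$ and $O(\log\omega)$ bits per sample. The model is $A\in[-1,1]^{\omega\times k}$ with $k\le\omega$. Its rows are $A_0,\dots,A_{\omega-1}$. We extend both $x$ and $A$ by zeros.

*Instance* $s$ is $Z_s=(x_s,\dots,x_{s+\omega-1})$. Its *age* is the number of its samples read so far. Put $\lambda=\omega^{-c}$. For $v=(\alpha,\beta)\in\mathbb R\times\mathbb R^k$, define

$$e_{s,v}(p)=\alpha x_{s+p}-A_p\beta,\qquad \Gamma_s^a(v)=\lambda\|v\|^2+\sum_{0\le p<a}e_{s,v}(p)^2 .$$

Thus $\Gamma_s^\omega$ is the regularized Gram form of $[Z_s,-A]$, and $\Gamma_s^\omega(1,\cdot)$ is the regularized least-squares objective. Given $\varepsilon\in[\omega^{-c},1/2]$, the goal is to approximate this form within a factor $1\pm\varepsilon$ as soon as $Z_s$ has been read.

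The model is compiled offline. Afterwards, every bit retained about $A$ or $x$, and every retained random bit, counts as memory. The stream is independent of the algorithm's randomness.

For quadratic forms, $|P|\preceq G$ means $|P(v)|\le G(v)$ for all $v$. We abbreviate positive semidefinite as PSD. We write $\|y\|_I$ for the Euclidean norm of $y$ on $I$, and $\Delta y(p)=y(p+1)-y(p)$. The transform

$$\mathcal F[y](f)=\omega^{-1/2}\sum_p y(p)e^{-2\pi\mathrm i fp/\omega},\qquad 0\le f<\omega,$$

is an isometry on sequences supported in $[0,\omega)$. Finally, set

$$b=\log_2\omega,\qquad \ell=\log_2(kb/\varepsilon),\qquad \Psi=\big\lceil 2^{\,b^{2/3}\ell^{1/3}}\big\rceil .$$

We call a quantity **small** if it is at most $\Psi^{O(1)}$. We may assume $\Psi^{C}\le\omega$ for a constant $C$ as large as we need, since otherwise storing $A$ and the whole window meets our bounds. In particular $\ell\le b$, and $k$, $b$ and $1/\varepsilon$ are small.

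## 3 Method

We describe three components and combine them in Section 3.4.

### 3.1 Shift Sampling

For a shift $u\ge0$ and $\beta',\beta\in\mathbb R^k$, define the *defect* $h(p)=A_p\beta'-A_{p-u}\beta$. If $s=s_0+u$, then

$$e_{s,(\alpha,\beta)}(p-u)=e_{s_0,(\alpha,\beta')}(p)+h(p). \tag{3.1.1}$$

Defects depend only on the model, so we can decide offline how to measure them.

Let $K=\lceil(c+4)b\rceil$ and $n=kK$. A *probe* is a pair $(\mathbf d_i,\xi_i)\in\mathbb C^n\times\mathbb R$. A *query* is a triple $q=(u,\mathbf z,\mathbf z')$ with $u\in\{0,\dots,\omega\}$ and $\mathbf z,\mathbf z'\in\mathbb C^n$. Put $\|q\|^2=\|\mathbf z\|^2+\|\mathbf z'\|^2$. For a sequence of probes, define the values and *sensitivities*

$$g_i(q)=\mathbf d_i^T\mathbf z-e^{2\pi\mathrm i\xi_iu}\,\mathbf d_i^T\mathbf z',\qquad 
\sigma_i=\sup_{\|q\|>0}\frac{|g_i(q)|^2}{\lambda\|q\|^2+\sum_{j\le i}|g_j(q)|^2}. \tag{3.1.2}$$

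For fixed $u$ the supremum is a ridge leverage score, so $\sigma_i$ is computable in polynomial time.

Our probes come from smooth tapers. For an integer $r\ge1$ and $\psi:\mathbb Z\to[0,1]$, let

$$\mathcal S_r\psi(p)=\mathbb E\,\psi(p-\zeta_1-\dots-\zeta_K),$$

where the $\zeta_i$ are independent and uniform on $\{0,\dots,4r-1\}$. A taper $\phi=\mathcal S_r\psi$ has one probe for each frequency $f$:

$$\mathbf d_f=\big(\mathcal F[r^m(\Delta^m\phi)A_{\cdot,l}](f)\big)_{0\le m<K,\ 1\le l\le k},\qquad \xi_f=-f/\omega .$$

A defect with $u\le r$ has the query

$$q(u,\beta',\beta)=\Big(u,\ (\beta',0,\dots,0),\ \big(\tbinom um r^{-m}\beta\big)_{0\le m<K}\Big).$$

This query depends on the taper only through $r$. Lemma B.1 shows that $g_f(q)$ is essentially $\mathcal F[\phi h](f)$.

#### 3.1.1 Analysis

**Theorem 3.1.** *For every sequence of $\omega^{O(1)}$ probes with $\|\mathbf d_i\|\le\omega^{O(1)}$, the total sensitivity $\sum_i\sigma_i$ is small.*

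The proof is in Appendix A.

**Remark 1**: For one shift the total is $O(nb)$. Summing over shifts would lose a factor $\omega$. The theorem says that the same few probes matter for all shifts.

### 3.2 Anchors and Records

**Break points.** For each power of two $R\in[4K,\omega]$, let $r=\lfloor R/4K\rfloor$. List the probes of the tapers

$$\phi_{R,m}=\mathcal S_r\mathbf 1_{[(m-1)R,(m+1)R)},\qquad 2\le m\le \omega/R-2,$$

in increasing order of $m$. Call $mR$ a *break point* if the sensitivities of the probes of $\phi_{R,m}$ in this list sum to more than $1/2$. We also count $0$, $\omega$ and the ages at which an output is requested as break points. Let $\rho(a)$ be the distance from $a$ to the nearest break point.

**Pieces.** Let $H=1+\lceil(k+1)\log_2(1+(k+1)\omega/\lambda)\rceil$ and $\Lambda=256H$. Define *checkpoints* by

$$a_0=0,\qquad a_{j+1}=a_j+L_j,\qquad L_j=\max\{1,\lfloor\rho(a_j)/\Lambda\rfloor\},$$

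until $a_J=\omega$. Put $a_j=j$ for $j<0$. For $0\le j<J$, let $w_j$ be the piecewise linear hat with value $1$ at $a_j$ and support $I_j=(a_{j-1},a_{j+1})\cap\mathbb Z$. *Piece* $j$ of instance $s$ is the form

$$C_{s,j}(v)=\sum_pw_j(p)\,e_{s,v}(p)^2 .$$

From age $a_{j+1}$ on, the algorithm holds a PSD estimate $\widehat C_{s,j}$. At any moment, $\widehat\Gamma_s$ denotes $\lambda\|v\|^2$ plus the sum of the estimates currently held for $s$.

The accuracy parameters are

$$t_*=\lceil b/\log_2\Psi\rceil,\qquad \eta=\frac{\varepsilon}{10\,C_1Jt_*21^{t_*}},\qquad \tau_t=C_1\eta\,21^t,$$

where $C_1\ge8$ is the constant of Lemma B.4.

Piece $j$ is *short* if $L_j<8K/\eta^2$. We then put $r_j=1$ and compute $C_{s,j}$ exactly, from stored rows of $A$ and a buffer of $O(K/\eta^2)$ samples. Otherwise the piece is *long*, and we put

$$r_j=\lfloor\eta^2L_j/8K\rfloor,\qquad \phi_j=\mathcal S_{r_j}\big(\eta\lfloor\sqrt{w_j}/\eta\rfloor\big).$$

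**Compiling a long piece.** Compute the sensitivities $\sigma_f$ of the probes of $\phi_j$. Let $\bar\sigma=1+\sum_f\sigma_f$ and $\pi_f=(\sigma_f+1/\omega)/\bar\sigma$. Draw $m_j=\Theta((k\bar\sigma/\eta^3)^2b)$ independent frequencies $f_l\sim\pi$, and store their probes and probabilities. Write

$$\|z\|_*^2=\frac1{m_j}\sum_l\frac{|z(f_l)|^2}{\pi_{f_l}}.$$

Independently, draw a linear sketch for Euclidean norms (Fact 1 in Appendix B.1), and store the sketches of the columns of $\phi_jA$. Different pieces use independent randomness.

**Anchors.** For a long piece $j$, divide the instances into groups of $r_j$ consecutive ones. When $s$ reaches age $a_{j-1}$, compute $\theta_s=\min_\beta\widehat\Gamma_s(1,\beta)$. Make $s$ an *anchor* if it is first in its group, or if $\theta_s$ is less than half the value of the group's latest anchor. Assign each $s$ to the latest anchor $s_0\le s$. Then $\theta_{s_0}\le2\theta_s$.

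Let $\beta_0$ be the anchor's minimizer, $y=e_{s_0,(1,\beta_0)}$ and $\hat y=\mathcal F[\phi_jy]$. As the samples arrive, accumulate $\hat y$ at the sampled frequencies, together with the sketch of $\phi_jy$. The terms involving $A$ come from the stored data. The sketch gives $\nu\in(1\pm\eta)\|\hat y\|^2$. Put

$$\tilde y(f)=\hat y(f)\cdot\mathbf 1\big[|\hat y(f)|^2\le\nu\bar\sigma\pi_f/\eta^2\big].$$

The anchor's *record* consists of $s_0$, $\beta_0$, $\nu$ and the sampled values of $\tilde y$. For every $s$ assigned to it, the record defines the PSD form

$$\widehat C_{s,j}(v)=\|\alpha\tilde y+g(q)\|_*^2+\alpha^2\big(\nu-\|\tilde y\|_*^2\big)_+,\qquad q=q(s-s_0,\alpha\beta_0,\beta), \tag{3.2.1}$$

where $g(q)=(g_f(q))_f$.

### 3.3 Delay Lines

A narrow piece produces too many records to keep until its instances finish. We therefore compress them. The *description* of an estimate is either a record or an explicit PSD form. For each piece, we store one description per run of consecutive unfinished instances that share it.

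For piece $j$, let $D_0=0$ and $D_t=\Lambda L_j\Psi^{t-1}$ for $t\ge1$. An *encoder* sits at each age $a_{j+1}+D_t\le\omega$ with $t\ge1$, so there are at most $t_*$ of them. Each maintains a PSD guess $G$ by the ellipsoid method (Fact 2 in Appendix B.1, with round bound $P$).

---
**Algorithm 1** Encoder $t$ of piece $j$, on arrival of instance $s$

1. If one of the previous $|I_j|-1$ instances was a miss, leave $s$ unchanged and return.
2. If $|G-\widehat C_{s,j}|\preceq10\tau_{t-1}\widehat\Gamma_s$, replace the description of $s$ by $G$ and return.
3. Otherwise $s$ is a *miss* and keeps its description. Find $v$ violating the test, and give the violated linear constraint on $G$ to the ellipsoid method.
4. While the new guess is not PSD, give the method a violated constraint $G(v)\ge0$.

The method is restarted at $G=0$ after every $P$ constraints.

---

### 3.4 SW-LS

---
**Algorithm 2** SW-LS, on arrival of a sample

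1. Update the buffer and the records under construction.
2. For each instance whose new age is a checkpoint or an encoder age, in the following order:
   - create the estimate of the piece that ends at this age;
   - run the encoders at this age;
   - apply the anchor rule for the long piece that starts at this age;
   - if an output is requested at this age, output $\widehat\Gamma_s$.
3. Discard the instance of age $\omega$.

---

**Theorem 3.2.** *Consider the setting of Section 2, and let $\mathcal E\subseteq\{1,\dots,\omega\}$ be any set of at most $\Psi$ output ages, for example $\{\omega\}$. SW-LS compiles $A$ in time $\omega^{O(1)}$. For every fixed stream, the following hold with probability at least $1-\omega^{-c}$.*

1. *For every $s$ and $a\in\mathcal E$, immediately after reading $x_{s+a-1}$ it outputs a form $\widehat\Gamma$ with $(1-\varepsilon)\Gamma_s^a\preceq\widehat\Gamma\preceq(1+\varepsilon)\Gamma_s^a$.*
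2. *It uses $\Psi^{O(1)}$ bits of memory, including the compiled model, and $\Psi^{O(1)}$ bit operations for each sample.*

*In particular, both costs are $\omega^{o(1)}$ whenever $k/\varepsilon=\omega^{o(1)}$.*

The proof is in Appendix B.

**Remark 2**: For an unbounded stream, start a new copy every $\omega$ samples and run it for $2\omega$ samples. Each output is then correct with probability at least $1-\omega^{-c}$. Several channels can be handled by interleaving them, which multiplies $\omega$ by their number.

**Remark 3**: Some restriction on the classifier is necessary. A one-bit recurrent unit that remembers the first sample of its window is a delay line, and running it on all windows needs $\Omega(\omega)$ bits.

## 4 Consequences for Classification

**Corollary 4.1.** *Let $A$ have $k<\omega$ orthonormal columns, and let $R_s$ be the distance from $Z_s$ to their span. Under the assumptions and within the bounds of Theorem 3.2, one can output $A^TZ'_s$ and $\|Z'_s\|^2$ for every $s$, where $Z'_s$ is a vector with*

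$$\|Z'_s-Z_s\|\le\varepsilon R_s+\omega^{-c}.$$

*Proof.* Let $\beta^*=A^TZ_s$, $\kappa=\omega^{-c}/2$, $R_+^2=R_s^2+\kappa^2$ and $\varepsilon'=\varepsilon/9$. Apply Theorem 3.2 with accuracy $\varepsilon'$, and with a larger constant so that the ridge is at most $\varepsilon'\kappa^2/(1+2\omega)$. Then $\widehat\Gamma(v)+\kappa^2\alpha^2$ is within a factor $1\pm3\varepsilon'$ of $\alpha^2R_+^2+\|\beta-\alpha\beta^*\|^2$.

Minimize it at $\alpha=1$, obtaining a minimizer $\hat\beta$ and a value $\hat R^2$. In the coordinates $(\alpha R_+,\beta-\alpha\beta^*)$ its matrix is within $3\varepsilon'$ of the identity. Hence $|\hat R-R_+|\le3\varepsilon'R_+$ and $\|\hat\beta-\beta^*\|\le6\varepsilon'R_+$.

Write $Z_s=A\beta^*+R_s\mathbf n$, with $\mathbf n$ a unit vector orthogonal to the span, and put $Z'_s=A\hat\beta+\hat R\mathbf n$. Then $\|Z'_s-Z_s\|\le\varepsilon R_++\kappa\le\varepsilon R_s+2\kappa$. Output $\hat\beta$ and $\|\hat\beta\|^2+\hat R^2$. ∎

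**Instance classifiers**: Choose $A$ to span the vectors that a classifier applies to its input. The corollary then covers:

- networks whose first layer is dense with $k$ units;
- projection-based models such as ProtoNN [10] and Bonsai [11];
- nearest-subspace rules and PCA reconstruction errors;
- shapelet distances [20], including those with unknown gain and offset.

The remaining layers must be stored and evaluated as usual. Every decision that is stable under the stated perturbation is reproduced exactly. So is any bag label pooled from such decisions.

**Early classification**: Suppose an instance is accepted when $\min_\beta\Gamma_s^\omega(1,\beta)\le\theta$. Reject it at an output age if $\min_\beta\widehat\Gamma(1,\beta)>(1+\varepsilon)\theta$. Since $\Gamma_s^a$ increases with $a$, on the event of Theorem 3.2 this never rejects an acceptable instance. It rejects no later than the first output age at which the true minimum exceeds $\theta(1+\varepsilon)/(1-\varepsilon)$.

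## 5 Conclusion

For bounded streams fixed in advance, all sliding windows can be regressed on $\omega^{o(1)}$ templates in $\omega^{o(1)}$ memory and time per sample, with relative error up to an inverse-polynomial ridge. We do not know whether $\mathrm{poly}(k,1/\varepsilon,\log\omega)$ is possible. A first step would be to determine the true order of the sum in Theorem 3.1. Compiling the model on the device, and handling streams that react to the outputs, also remain open.

---

# Supplementary Material

# A Proof of Theorem 3.1

## A.1 Preliminaries

Call a square matrix $(P_{ij})$ *eluding* if $|P_{jj}|\ge1$ and $\sum_{i<j}|P_{ij}|^2\le1$ for all $j$.

We use the following *coloring step* twice. Suppose $\sum_{i<j}|P_{ij}|^2\le W$ for all $j$. Color the indices in increasing order with $N$ colors, giving $j$ the color whose earlier members contribute least to this sum. Within each color class, the sums are then at most $W/N$.

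**Lemma A.1.** *Let $P_{ij}=\mathbf d_i^T\mathbf z_j$ be an $M\times M$ eluding matrix, where all vectors lie in $\mathbb C^{n'}$ and have norm at most $2^h$, with $h\ge1$. Then $M=O(n'h)$.*

*Proof.* Let $V_j=4^{-h}I+\sum_{i<j}\bar{\mathbf d}_i\mathbf d_i^T$. Then $\mathbf z_j^*V_j\mathbf z_j\le2$, so Cauchy–Schwarz gives $\mathbf d_j^TV_j^{-1}\bar{\mathbf d}_j\ge1/2$. Hence $\det V_{j+1}\ge\frac32\det V_j$. Bounding the last determinant by means of the trace gives $(3/2)^M\le(1+16^hM/n')^{n'}$, and the claim follows. ∎

## A.2 Main Proof

*Proof of Theorem 3.1.* Let there be $N$ probes, and fix $\tau\in[1/2N,1]$. For each $i$ with $\sigma_i>\tau$, choose a query $q_i$ with

$$|g_i(q_i)|=1,\qquad \lambda\|q_i\|^2+\sum_{j\le i}|g_j(q_i)|^2\le1/\tau .$$

In particular $\|q_i\|\le\omega^{O(1)}$. The coloring step divides these indices into $\lceil1/\tau\rceil$ classes, on each of which $(g_i(q_j))$ is eluding. By Lemma A.2, at most $\Psi^{O(1)}/\tau$ probes have $\sigma_i>\tau$. Sum over dyadic $\tau$. The probes with $\sigma_i\le1/N$ contribute at most $1$. ∎

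**Lemma A.2.** *Suppose $M$ probes and $M$ queries $q_j=(u_j,\mathbf z_j,\mathbf z'_j)$ have norms $\omega^{O(1)}$, and $(g_i(q_j))$ is eluding. Then $M$ is small.*

*Proof.* The plan is to multiply queries whose shifts have a common sum. The phase then no longer depends on the query, and Lemma A.1 applies. Set

$$t=\lceil(b/\ell)^{1/3}\rceil,\quad Q=2^{(b\ell^2)^{1/3}},\quad \gamma=\frac1{C_2nb},\quad \delta=\frac1{4t}\Big(\frac{\sqrt\gamma}{2Q}\Big)^t,$$

where $C_2$ is a large constant. Since $\log(1/\gamma)=O(\ell)$, each of

$$Q^t,\qquad n^t,\qquad 1/\delta,\qquad (t\omega+1)^{1/t},\qquad \gamma^{-b/\log_2Q}$$

is small. Write $X_{ij}=\mathbf d_i^T\mathbf z_j$ and $X'_{ij}=e^{2\pi\mathrm i\xi_iu_j}\mathbf d_i^T\mathbf z'_j$. By the coloring step, after dividing $M$ by a small factor we may assume

$$\sum_{i<j}|X_{ij}-X'_{ij}|^2\le\delta^2\quad\text{for all }j. \tag{A.2.1}$$

*Step 1: a stable index set.* For a nonempty index set $S$, define

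$$m(S)=\max\{|X_{ij}|,|X'_{ij}|:\ i,j\in S,\ i\le j\}.$$

The diagonal condition gives $1/2\le m(S)\le\omega^{O(1)}$. Let $U_l(S)$ be the set of sums of $l$ shifts $u_j$ with $j\in S$, repetitions allowed, and put $U_0(S)=\{0\}$. Define

$$\Phi(S)=m(S)^t\prod_{l=1}^t|U_l(S)|\ \in[2^{-t},\omega^{O(t)}].$$

Start with all indices. Whenever some $S'\subseteq S$ has $|S'|\ge\gamma|S|$ and $\Phi(S')<\Phi(S)/Q^t$, replace $S$ by $S'$. This happens $O(b/\log Q)$ times, so the size drops by a small factor.

Fix the final $S$ and let $m=m(S)$. Every factor of $\Phi$ is monotone in $S$. Hence all $S'\subseteq S$ with $|S'|\ge\gamma|S|$ satisfy

$$m(S')\ge m/Q,\qquad |U_l(S')|\ge|U_l(S)|/Q^t\quad(0\le l\le t). \tag{A.2.2}$$

It remains to show that $|S|$ is small. We may assume $\gamma|S|\ge1$.

*Step 2: many large entries above the diagonal.* Let $Y=m\sqrt\gamma/Q$. For $i\in S$, put

$$N(i)=\{j\in S:\ j>i,\ \max(|X_{ij}|,|X'_{ij}|)\ge Y\}.$$

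Call $i$ *rich* if $|N(i)|\ge\gamma|S|$, and *poor* otherwise. We claim that at least half of $S$ is rich.

Suppose not. While at least $|S|/4$ poor indices remain, (A.2.2) lets us remove a pair $i\le j$ of them with $\max(|X_{ij}|,|X'_{ij}|)\ge m/Q$. This gives at least $|S|/8$ disjoint pairs. For at least half of them the maximum is attained by the same matrix. Say it is $X$. The case of $X'$ is identical after dropping the phases, because only moduli are used below.

Order these pairs by their first index. Repeatedly keep the first remaining pair $(i,j)$, and discard every later pair $(i',j')$ with $j'\in N(i)$. A round removes at most $2\gamma|S|$ pairs, so we can keep $\lceil1/32\gamma\rceil\le1/\gamma$ of them.

If the kept pair $(i,j)$ precedes the kept pair $(i',j')$, then $j'>i$ and $j'\notin N(i)$, so $|X_{ij'}|<Y$. Consider the submatrix of $X$ with the kept first indices as rows and their partners as columns. Since $Y^2/\gamma=(m/Q)^2$, it is eluding after multiplication by $Q/m\le2\omega$. Lemma A.1 gives $1/32\gamma=O(nb)$, which is false for large $C_2$. This proves the claim.

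*Step 3: a common sum.* Since $|U_t(S)|\le t\omega+1$, some $l\in\{0,\dots,t-1\}$ satisfies

$$|U_{l+1}(S)|\le(t\omega+1)^{1/t}|U_l(S)|.$$

For rich $j$, the set $u_j+U_l(N(j))$ lies in $U_{l+1}(S)$. By (A.2.2) it has at least $|U_l(S)|/Q^t$ elements. By averaging, one integer $V$ belongs to this set for all $j$ in a set $S^*$ of rich indices with

$$|S^*|\ge\frac{|S|}{2Q^t(t\omega+1)^{1/t}} .$$

For each $j\in S^*$, put $j_0=j$ and fix $j_1,\dots,j_l\in N(j)$ with $u_{j_0}+\dots+u_{j_l}=V$.

*Step 4: tensor powers.* For $i,j\in S^*$, let

$$P_{ij}=\prod_{\nu=0}^lX_{ij_\nu}-\prod_{\nu=0}^lX'_{ij_\nu}
=\big(\mathbf d_i^{\otimes(l+1)}\big)^T\bigotimes_\nu\mathbf z_{j_\nu}-e^{2\pi\mathrm i\xi_iV}\big(\mathbf d_i^{\otimes(l+1)}\big)^T\bigotimes_\nu\mathbf z'_{j_\nu}.$$

The phase now depends only on $i$. So $P_{ij}$ is the product of a vector depending on $i$ and a vector depending on $j$, in dimension at most $2n^t$.

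If $i<j$, then $i<j_\nu$ for every $\nu$, and telescoping gives $|P_{ij}|\le m^l\sum_\nu|X_{ij_\nu}-X'_{ij_\nu}|$. By (A.2.1),

$$\Big(\sum_{i<j}|P_{ij}|^2\Big)^{1/2}\le tm^l\delta\le\tfrac14(Y/2)^l .$$

On the diagonal,

$$P_{jj}=(X_{jj}-X'_{jj})\prod_{\nu\ge1}X_{jj_\nu}+X'_{jj}\Big(\prod_{\nu\ge1}X_{jj_\nu}-\prod_{\nu\ge1}X'_{jj_\nu}\Big).$$

For $\nu\ge1$ we have $|X_{jj_\nu}|\ge Y-\delta\ge Y/2$. Hence

$$|P_{jj}|\ge(Y/2)^l-lm^l\delta\ge\tfrac34(Y/2)^l .$$

So $2(2/Y)^lP$ is eluding, with vectors of norm $\omega^{O(t)}$. Lemma A.1 gives $|S^*|=O(n^ttb)$. Therefore $|S|$ and $M$ are small. ∎

# B Proof of Theorem 3.2

## B.1 Preliminaries

We use two published results.

**Fact 1** (Alon, Matias and Szegedy [1]). *There is a random linear map from $\mathbb R^\omega$ to dimension $O(\eta^{-2}\log(1/\delta))$ with the following property. From the image of any fixed $y$, one can compute $\|y\|^2$ within a factor $1\pm\eta$, with probability at least $1-\delta$. Each row has an $O(b)$-bit seed, from which any entry is computable in time $\mathrm{poly}(b)$.*

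**Fact 2** (central-cut ellipsoid method [9, Section 3.2]). *Given a dimension $n'$ and radii $r_0<1<R_0$, there are a bound $P=\mathrm{poly}(n',\log(R_0/r_0))$ and a deterministic procedure with the following behavior. It proposes points of $\mathbb R^{n'}$, starting with $0$, and after each proposal receives a halfspace that excludes it. If all these halfspaces contain a common ball of radius $r_0$ inside the ball of radius $R_0$ about $0$, it receives fewer than $P$ of them. Each round takes time polynomial in $P$ and the bit length of the halfspaces.*

We use Fact 2 on symmetric $(k+1)\times(k+1)$ matrices, with $r_0=\eta\lambda/4$ and a sufficiently large $R_0=\omega^{O(1)}$. Then $P$ is small.

**Lemma B.1.** *Let $\phi=\mathcal S_r\psi$ be supported in $[0,\omega)$. Let $h$ be a defect with $u\le r$, and let $q=q(u,\beta',\beta)$. Then*

$$\|g(q)-\mathcal F[\phi h]\|\le\sqrt\lambda\,\|\beta\|/\omega^2,\qquad \|\beta'\|^2+\|\beta\|^2\le\|q\|^2\le\|\beta'\|^2+3\|\beta\|^2 .$$

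*Proof.* A change of variable gives

$$\mathcal F[\phi h](f)=\mathcal F[\phi A\beta'](f)-e^{-2\pi\mathrm ifu/\omega}\mathcal F[\phi(\cdot+u)A\beta](f).$$

The first difference of the uniform distribution on $4r$ points has $\ell_1$ norm $1/2r$. Hence $\|\Delta^m\phi\|_\infty\le(2r)^{-m}$ for $m\le K$. Newton's formula gives

$$\Big|\phi(p+u)-\sum_{m<K}\tbinom um\Delta^m\phi(p)\Big|\le\tbinom uK\|\Delta^K\phi\|_\infty\le2^{-K}.$$

Substituting the sum for $\phi(p+u)$ yields exactly $g_f(q)$. By Parseval, the error has norm at most $2^{-K}\sqrt{\omega k}\,\|\beta\|$, which gives the first claim. The second follows from $\binom umr^{-m}\le1/m!$. ∎

**Lemma B.2.** *The number of break points is small. If $a\in[0,\omega]$ and $\rho=\rho(a)\ge128K$, then every defect with $u\le\rho/256K$ satisfies*

$$\|h\|^2_{[u,\,a+\rho/32)}\lesssim\lambda\|\beta'\|^2+\lambda\|\beta\|^2+\|h\|^2_{[u,\,a-\rho/32)} .$$

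*Proof.* The count follows from Theorem 3.1, applied at each of the at most $b$ scales.

Take the power of two $R\in(\rho/32,\rho/16]$. Then $r=\lfloor R/4K\rfloor\ge R/8K\ge u$. Let $q$ be the query of $h$. Let $B_i$ be $\lambda\|q\|^2$ plus the sum of $|g(q)|^2$ over all probes of $\phi_{R,2},\dots,\phi_{R,i}$.

If $iR$ is not a break point, then (3.1.2) gives $B_i-B_{i-1}\le B_i/2$. With $m=\lfloor a/R\rfloor$, this applies to $i=m-2,\dots,m+1$. Hence $B_{m+1}\le16B_{m-3}$.

The taper $\phi_{R,i}$ equals $1$ on $[iR,(i+1)R)$ and vanishes outside $[(i-1)R,(i+2)R)$. So Lemma B.1 gives

$$\|h\|^2_{[a-R,a+R)}\lesssim B_{m+1},\qquad B_{m-3}\lesssim\lambda\|q\|^2+\|h\|^2_{[R,a-R)} .$$

Combine these inequalities and add $\|h\|^2_{[u,a-R)}$. ∎

**Lemma B.3.** *Let $\tilde\rho=\max(\rho,\Lambda)$.*

1. *$J$ and $1/\eta$ are small. Every positive break point is a checkpoint $a_i$ with $a_{i-1}=a_i-1$.*
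2. *If $0\le i,j<J$ and $|i-j|\le H+1$, then $L_i/L_j\in[1/4,4]$ and $|a_i-a_j|\le\tilde\rho(a_j)/32$.*
3. *$\Gamma_s^{a_{i-1}+1}\preceq\lambda\|\cdot\|^2+\sum_{j<i}C_{s,j}\preceq\Gamma_s^{a_i}$.*
4. *For a long piece, $\phi_j$ is supported in $I_j$, and $|\phi_j(p+u)^2-w_j(p)|\le6\eta$ for all $p$ and $0\le u<r_j$.*

*Proof.* The function $\tilde\rho$ is 1-Lipschitz, and $\tilde\rho(a_j)/2\Lambda\le L_j\le\tilde\rho(a_j)/\Lambda$.

(1) A checkpoint with $\tilde\rho\in[2^h\Lambda,2^{h+1}\Lambda)$ is within $2^{h+1}\Lambda$ of a break point, and is followed by a step of at least $2^h$. There are therefore $O(\Lambda)$ of them for each break point and each $h$. So $J$ is small. Since $t_*=O((b/\ell)^{1/3})$, so is $1/\eta$. A step longer than $1$ is shorter than $\rho$, so it cannot reach a break point.

(2) Each step changes $\tilde\rho$ by a factor in $[1-1/\Lambda,1+1/\Lambda]$. Over $H+1$ steps the factor stays in $[1/2,2]$, and both claims follow.

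(3) On $[0,\omega)$, the sum $\sum_{j<i}w_j$ lies in $[0,1]$. It equals $1$ up to $a_{i-1}$ and vanishes from $a_i$ on.

(4) The function $\eta\lfloor\sqrt{w_j}/\eta\rfloor$ vanishes beyond $a_{j+1}-\eta^2L_j$. Smoothing moves its support right by less than $4Kr_j\le\eta^2L_j/2$. Also, $\phi_j(p+u)$ averages this function over points within $\eta^2L_j/2$ of $p$. As $w_j$ is $4/L_j$-Lipschitz, we get $|\phi_j(p+u)-\sqrt{w_j(p)}|\le3\eta$. ∎

By the convention of Section 2, we may assume $\eta\ge1/\omega$.

## B.2 Main Proof

We first use exact arithmetic. The proof relies on Lemmas B.4 and B.5, which follow it.

*Proof of Theorem 3.2.* **Accuracy.** On the event of Lemma B.4, we prove two invariants by induction over the algorithm's operations.

First, an estimate of piece $j$ that has passed $t$ encoders satisfies

$$|\widehat C_{s,j}-C_{s,j}|\preceq\tau_t\,\Gamma_s^{\,a_{j+1}+D_t}. \tag{B.2.1}$$

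Second, if $s$ has age $a\ge a_i$ and the estimates of its pieces $j<i$ have been created, then

$$\tfrac14\Gamma_s^{\,a_{i-H}}\preceq\widehat\Gamma_s\preceq2\Gamma_s^a. \tag{B.2.2}$$

Suppose (B.2.1) has held so far. At any age $a'$ reached so far, the errors of the estimates for $s$ sum to at most $J\tau_{t_*}\Gamma_s^{a'}\preceq(\varepsilon/10)\Gamma_s^{a'}$. With Lemma B.3(3), this gives the upper bound in (B.2.2).

The lower bound is immediate if $i\le H$, since all estimates are PSD. Otherwise, some $i'\in(i-H,i]$ has $\Gamma_s^{a_{i'}}\preceq2\Gamma_s^{a_{i'-1}}$. If not, the determinant would more than double $H$ times, contradicting the choice of $H$. At age $a_{i'}$, Lemma B.3(3) therefore gave $\widehat\Gamma_s\succeq\frac12\Gamma_s^{a_{i'-1}}$.

Since then, $\widehat\Gamma_s$ has changed only by the addition of PSD forms and by at most $Jt_*$ replacements. By the test in Algorithm 1, each replacement shrinks it by a factor no worse than $1-10\tau_{t_*}$. The product of these factors is at least $1-\varepsilon\ge1/2$. This proves (B.2.2).

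A newly created estimate satisfies (B.2.1) with $t=0$, by Lemma B.4 or because the piece is short. A replacement at encoder $t$ adds an error of at most $10\tau_{t-1}\widehat\Gamma_s\preceq20\tau_{t-1}\Gamma_s^{a_{j+1}+D_t}$. Since $\tau_t=21\tau_{t-1}$, invariant (B.2.1) is preserved.

At an output age $a=a_i$ we have $a_{i-1}+1=a$. So the two sides of Lemma B.3(3) coincide, and the output has error at most $\varepsilon\Gamma_s^a$.

**Memory.** The compiled data and each record have small size. By (B.2.2), $\theta_s\in[\lambda,4\omega]$, so a group has $O(b)$ anchors. Also $L_j/r_j\le16K/\eta^2$. Hence piece $j$ has a small number of descriptions under construction or waiting for the first encoder.

Fix encoder $t$ of piece $j$, and let $R=D_t/2$. Every checkpoint $a_i\in[a_j,a_{j+1}+D_t]$ with $i<J$ has

$$L_i\le\frac{\tilde\rho(a_j)+L_j+D_t}{\Lambda}\le\frac{4D_t}{\Lambda}.$$

So at least $H+1$ checkpoints lie in $[a_{j+1}+R,a_{j+1}+D_t]$. By (B.2.2), each instance reaches this encoder with

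$$\Gamma_s^{\,a_{j+1}+R}\preceq4\widehat\Gamma_s. \tag{B.2.3}$$

Partition any $R$ consecutive instances as in Lemma B.5. An interval of length at most $|I_j|$ contains at most one miss. In any other interval, let $G^*$ be the form given by the lemma, and consider the forms $G$ with $0\preceq G-G^*\preceq\eta\lambda\|\cdot\|^2$. They are PSD and include a ball of radius $r_0$. Using (B.2.1), (B.2.3) and $D_{t-1}\le R$, each of them satisfies

$$|G-\widehat C_{s,j}|\preceq(8\eta+\tau_{t-1})\Gamma_s^{\,a_{j+1}+R}\preceq8\tau_{t-1}\widehat\Gamma_s$$

throughout the interval. So they satisfy every constraint produced in it. If the interval had $2P$ misses, it would include a restart followed by $P$ constraints, contradicting Fact 2. Thus any $R$ consecutive instances cause a small number of misses.

Each miss preserves the descriptions of a block of $|I_j|$ instances. At creation, any $|I_j|$ consecutive instances form $O(b|I_j|/r_j+b)$ runs. An encoder creates new run boundaries only at the ends of its preserved blocks, which are disjoint. So each encoder adds $O(1)$ runs to such a stretch, and every preserved block has a small number of runs. Between preserved blocks the guess is constant.

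At most $\Psi D_t=2\Psi R$ unfinished instances have encoder $t$ as their most recent encoder. They therefore occupy a small number of runs. Summing over $j$ and $t$ gives the memory bound.

**Time.** For each sample, $O(Jt_*)$ instances are processed. Each requires a scan of the stored runs, at most $J$ evaluations of (3.2.1), linear algebra in dimension $k+1$, and at most $P$ ellipsoid rounds per encoder.

Updating a record also needs $\phi_j(p)$. This is a combination of $O(1/\eta)$ values of the distribution function of $\zeta_1+\dots+\zeta_K$, each given by an inclusion–exclusion formula with $K+1$ terms. All these costs are small. Compilation consists of $\omega^{O(1)}$ Fourier sums and leverage scores.

**Precision.** The quantities in (3.2.1) have magnitude $\omega^{O(1)}$, the probabilities $\pi_f$ are at least $\omega^{-O(1)}$, and the forms we minimize dominate $\lambda\|\cdot\|^2$. So $O(b)$-bit rounding of $A$, the probes and the sketches perturbs each estimate by $O(\eta\lambda\|v\|^2)$. Adding a multiple of the identity of that order keeps it PSD.

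In Lemma B.4, one takes $\hat y$ to be the vector of rounded Fourier sums, which still does not depend on the sampled frequencies, and rounds $\nu$ upward. Rounding $\beta_0$, or overestimating sensitivities by a factor at most two, changes only constants. The encoder's tests on rational matrices are decided exactly by symmetric Gaussian elimination, which also produces a violating vector. ∎

**Lemma B.4.** *There is a constant $C_1$ such that the following holds with probability at least $1-\omega^{-c}$, for all long pieces $j$ and all $s$. If (B.2.2) held for $s$ and its anchor when each reached age $a_{j-1}$, then the form (3.2.1) satisfies*

$$|\widehat C_{s,j}-C_{s,j}|\preceq C_1\eta\,\Gamma_s^{a_{j+1}}.$$

*Proof.* *Sampling error.* Operations at ages up to $a_{j-1}$ involve only earlier pieces. Condition on their randomness, which fixes $s_0$, $\beta_0$ and $y$. Condition also on an accurate $\nu$ from Fact 1. The sampled frequencies remain independent with law $\pi$. Define

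$$N(q)=\lambda\|q\|^2+\|g(q)\|^2,\qquad \mathcal N(v)=\alpha^2(\|\hat y\|^2+\lambda)+N(q).$$

The form $\mathcal N$ is positive definite in $v$. By (3.1.2), $|g_f(q)|^2\le\bar\sigma\pi_fN(q)$. With the definition of $\tilde y$, this gives

$$|\alpha\tilde y(f)+g_f(q)|^2/\pi_f\le4\bar\sigma\eta^{-2}\mathcal N(v).$$

Apply Hoeffding's inequality to each matrix entry in a basis orthonormal for $\mathcal N$, with tolerance $\eta/(k+1)$. Apply it also to $\|\tilde y\|_*^2$. With failure probability an arbitrarily large inverse power of $\omega$, for all $v$,

$$\big|\|\alpha\tilde y+g(q)\|_*^2-\|\alpha\tilde y+g(q)\|^2\big|\le\eta\mathcal N(v),\qquad \big|\|\tilde y\|_*^2-\|\tilde y\|^2\big|\le\eta\|\hat y\|^2 .$$

A union bound over $j$ and $s$, including the events of Fact 1, gives the stated probability.

Let $F$ be the set of frequencies where $\tilde y\ne\hat y$. If it is nonempty, then $\sum_{f\in F}\bar\sigma\pi_f\le\eta^2\|\hat y\|^2/\nu\le2\eta^2$. So $\|g(q)\|_F^2\le2\eta^2N(q)$. Moreover,

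$$\|\alpha\hat y+g(q)\|^2=\|\alpha\tilde y+g(q)\|^2+\alpha^2(\|\hat y\|^2-\|\tilde y\|^2)+2\alpha\,\mathrm{Re}\sum_{f\in F}\hat y(f)\overline{g_f(q)} .$$

The last term is at most $2\eta\mathcal N(v)$ in absolute value. Together these bounds give

$$\big|\widehat C_{s,j}(v)-\|\alpha\hat y+g(q)\|^2\big|\le5\eta\,\mathcal N(v). \tag{B.2.4}$$

*Quality of the anchor.* Fix $v$. Put $\Gamma=\Gamma_s^{a_{j+1}}(v)$, $u=s-s_0$, $\beta'=\alpha\beta_0$ and $a^-=a_{j-1-H}$. By (B.2.2) and the anchor rule,

$$\Gamma_{s_0}^{a^-}(\alpha,\beta')\le4\alpha^2\theta_{s_0}\le8\alpha^2\theta_s\le16\Gamma .$$

By (3.1.1), the defect $h$ therefore satisfies

$$\lambda\|\beta'\|^2+\lambda\|\beta\|^2+\|h\|^2_{[u,a^-)}\lesssim\Gamma .$$

The piece is long, so $\rho(a_j)=\tilde\rho(a_j)\ge\Lambda L_j$, and Lemma B.2 applies at $a_j$ to every $u<r_j$. By Lemma B.3(2) it yields $\|h\|^2_{I_j}\lesssim\Gamma$. Using (3.1.1) again, $\alpha^2\|y\|^2_{I_j}\lesssim\Gamma$. With Lemma B.1, we conclude that $\mathcal N(v)\lesssim\Gamma$.

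*Removing the taper.* By (3.1.1),

$$\|\phi_j(\alpha y+h)\|^2=\sum_p\phi_j(p+u)^2e_{s,v}(p)^2\le\Gamma .$$

By Lemma B.1, this is within $3\eta\Gamma$ of $\|\alpha\hat y+g(q)\|^2$. By Lemma B.3(4), it is within $6\eta\Gamma$ of $C_{s,j}(v)$. Combining with (B.2.4) proves the lemma. No constant in this argument depends on $\eta$. ∎

**Lemma B.5.** *Fix a piece $j$ and an integer $R\ge1$ with $a:=a_{j+1}+R\le\omega$. Any $R$ consecutive instances can be partitioned into $O(kb^2/\eta^2)$ intervals of the following two kinds:*

- *intervals of length at most $|I_j|$;*
- *intervals with one PSD form $G^*$, of norm $\omega^{O(1)}$, such that $|G^*-C_{s,j}|\preceq7\eta\,\Gamma_s^a$ for every $s$ in the interval.*

*Proof.* Write $I=I_j$. Let $\vartheta_s=\min_\beta\Gamma_s^a(1,\beta)\in[\lambda,2\omega]$. Let $N=\lceil C_3kb/\eta^2\rceil$ for a large constant $C_3$.

*Selecting instances.* For each scale $\theta=2^i\lambda\le4\omega$ with $i\ge0$, scan the $R$ instances from left to right. Greedily select instances with $\vartheta_s\le\theta$ at mutual distance at least $|I|$, stopping after $N$ selections. Mark the interval $[s,s+|I|)$ for each selected $s$. Call $\theta$ *complete* if $N$ instances $s_1<\dots<s_N$ were selected.

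*A recurrence for each complete scale.* Let $\beta_1,\dots,\beta_N$ be the corresponding minimizers. Their squared norms are at most $4\omega/\lambda$. Put $\mu=\lambda/(\omega k)$ and

$$V_m=\mu\,\mathrm{Id}+\sum_{i>m}\beta_i\beta_i^T .$$

Some $m$ has $\beta_m^TV_m^{-1}\beta_m\le\eta^2$. Otherwise $\det V_0/\det V_N>(1+\eta^2)^N$, whereas this ratio is at most $(N\omega^{O(1)})^k$.

With $\mathbf w=V_m^{-1}\beta_m$, put $c_i=\beta_i^T\mathbf w$ for $i>m$, and $\mathbf z=\mu\mathbf w$. Then

$$\beta_m=\sum_{i>m}c_i\beta_i+\mathbf z,\qquad \sum_{i>m}c_i^2+\|\mathbf z\|^2/\mu\le\eta^2 .$$

Define

$$\chi(p)=x_{s_m+p}-\sum_{i>m}c_ix_{s_i+p},\qquad M_p=\sum_{i>m}c_iA_{p+s_i-s_m}.$$

We have $\chi=e_{s_m,(1,\beta_m)}-\sum_{i>m}c_ie_{s_i,(1,\beta_i)}+A\mathbf z$. Hence $\|\chi\|_{[0,a)}\le(2+\eta\sqrt N)\sqrt\theta$.

Consider the instances $s\ge s_m$ in our range with $\|\chi\|^2_{I+s-s_m}>\eta^2\theta$. At most $(2+\eta\sqrt N)^2/\eta^2=O(N)$ of them can be at mutual distance at least $|I|$. So they are covered by $O(N)$ intervals of length $|I|$. Mark these intervals too.

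For every $s\ge s_m$ in the range and every $v$, direct substitution gives

$$\alpha x_{s+p}-M_p\beta=\alpha\chi(p+s-s_m)+\sum_{i>m}c_i\,e_{s,v}(p+s_i-s_m).$$

The translates $I+s_i-s_m$ are disjoint and lie in $[0,a)$. By Cauchy–Schwarz, every unmarked $s\ge s_m$ satisfies

$$\|\alpha x_{s+\cdot}-M\beta\|_I\le\eta|\alpha|\sqrt\theta+\eta\sqrt{\Gamma_s^a(v)}. \tag{B.2.5}$$

*Choosing the scale.* For an unmarked $s$, take the smallest complete scale $\theta$ whose last selection precedes $s$. Such a scale exists and satisfies $\theta<2\vartheta_s$. Indeed, at the scale in $[\vartheta_s,2\vartheta_s)$ the instance $s$ was eligible but was not marked, so that scan had already stopped.

Since $\alpha^2\vartheta_s\le\Gamma_s^a(v)$, the right side of (B.2.5) is at most $3\eta\sqrt{\Gamma_s^a(v)}$. Using the matrix $M$ of this scale, put

$$G^*(v)=\sum_pw_j(p)\big((M_p-A_p)\beta\big)^2 .$$

Then $|\sqrt{G^*(v)}-\sqrt{C_{s,j}(v)}|\le3\eta\sqrt{\Gamma_s^a(v)}$. As $C_{s,j}\preceq\Gamma_s^a$ and $\eta\le1/9$, it follows that $|G^*-C_{s,j}|\preceq7\eta\,\Gamma_s^a$. The entries of $M$ are at most $\eta\sqrt N$ in absolute value, so $G^*$ has norm $\omega^{O(1)}$.

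Finally, cut the range at the endpoints of all $O(bN)$ marked intervals. Each part either lies inside a marked interval, or is unmarked and uses a single scale. ∎
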